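# Approximable Unless Ambiguous: On Simultaneous Clustering and Imputing up to the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simultaneous clustering and imputing (SCI) picks one candidate for every incomplete tuple, together with $\kappa$ centers, so that the clustering cost is smallest. Its optimum cannot be approximated within any factor unless P = NP. Moreover, a small cost on the chosen filling need not mean a small cost on the true data. We show that both difficulties are controlled by the *minimax regret* $R_\alpha$. This is the least additive loss, over $\alpha$ times the true optimum, that a randomized procedure with unlimited time can ensure when the truth is an arbitrary choice of candidates.

Our algorithms apply to $\kappa$-median and $\kappa$-means in any metric space, for any fixed $1\le\alpha<3/2$. They require either a list of the candidates, or a list of the admissible centers together with nearest-candidate queries. In polynomial time they compute (1) a filling and at most $\kappa$ centers of cost $O(\mathrm{OPT}_{\min}+R_\alpha)$, where $\mathrm{OPT}_{\min}$ is the best cost over all fillings, and (2) a random set of at most $\kappa$ centers whose expected cost is $O(\mathrm{OPT}(r^*)+R_\alpha)$ for every possible truth $r^*$. The constants do not depend on $\kappa$, the dimension, the missing pattern, or the number of candidates. We also show that (1) is impossible for some larger constant $\alpha$ unless NP = RP.

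## 1 INTRODUCTION

Incomplete data are usually imputed first and clustered afterwards. Sun et al. [24] proposed to make both decisions at once. Each tuple has a set of candidates, assumed to contain its true value, and one seeks the filling and the $\kappa$ centers with the least distance cost. They show that this SCI problem is NP-hard and give an integer program for it. They also state a cost bound for a linear programming (LP) rounding that does not limit the number of centers to $\kappa$. Their experiments indicate that both the clusters and the imputed values improve.

Two questions remain. First, what can be guaranteed in polynomial time with only $\kappa$ centers? No multiplicative factor is possible, since deciding whether the optimum is zero contains vertex cover. Second, what can be guaranteed about the true data? The user wants a good clustering of the true tuples, whereas SCI evaluates its centers on the most favorable filling.

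The second question has an information-theoretic limit. If different fillings call for different centers, every method must lose on some of them. The standard measure of this loss is the minimax regret.

**Example 1.** *Let distinct values be at distance 1. If $\kappa=1$ and all $n$ tuples have candidates $\{a,b\}$, the truth may be all $a$ or all $b$. Both fillings have optimal cost 0, and any method has expected cost at least $n/2$ on one of them. This instance is ambiguous.*

*Now suppose that there are $\kappa$ correct values and that every tuple has exactly one of them among its candidates. Each correct value is a candidate of at least $5w$ tuples, and each other value is a candidate of at most $w$ tuples. Replacing $s$ correct centers by other values saves at most $sw$ in any filling, and leaves a cost of at least $4sw$. The correct centers are therefore within a factor $5/4$ of optimal in every filling. This instance is unambiguous, although two fillings may disagree on every tuple.*

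The second instance can be solved by counting. In a general metric, however, small regret does not imply separated clusters, and the definition of regret involves exponentially many NP-hard instances. We show that small regret is nevertheless enough for a constant-factor approximation.

The closest earlier result is the universal clustering theorem of Ganesh, Maggs and Panigrahi [16], from whom we take the form of our guarantees. In their model each point is either at a known location or absent. Absence is free, so the most favorable realization is known in advance. With candidate sets, finding that realization is the inapproximable SCI problem itself.

### 1.1 Contributions

Fix $1\le\alpha<3/2$ and assume one of the two input models of Section 2.1.2.

1. We prove a structural bound: the fractional imputation of any LP solution is nearly $\kappa$-clusterable, up to its LP cost, the regret, and a small multiple of its cost on a reference filling (Proposition 2, Section 3).
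2. We give a deterministic polynomial-time algorithm that returns a filling and at most $\kappa$ centers of cost $O(\mathrm{OPT}_{\min}+R_\alpha)$ (Theorem 5, Section 4.2). In particular, SCI has a constant-factor approximation whenever some clustering is $1.49$-approximate in every filling. The imputation error is bounded as well, in terms of the regret of procedures that must also label the tuples (Corollary 6).
3. We compute a distribution over sets of at most $\kappa$ centers with expected cost $O(\mathrm{OPT}(r^*)+R_\alpha)$ for every filling $r^*$ (Theorem 7, Section 4.3). Up to constants, the universal $k$-median theorem of [16] is the two-candidate case of a deterministic variant (Corollary 8).
4. We show that some upper bound on $\alpha$ is necessary unless NP = RP. We also show that replacing the distribution by a single set of centers is as hard as approximating Minimum $s$-Union (Propositions 9 and 10, Section 5).

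## 2 PROBLEM STATEMENT

This section fixes the notation, defines the regret, and shows why an additive term is needed.

### 2.1 Preliminaries

#### 2.1.1 Data Clustering

Let $(X,\Delta)$ be a metric space and $z\ge1$ a fixed integer. Write $d=\Delta^z$, so that $z=1$ gives $\kappa$-median and $z=2$ gives $\kappa$-means. For sets, $d$ denotes the minimum over pairs. By convexity,

$$d(a,b)\le 2^{z-1}\big(d(a,u)+d(u,b)\big).$$

Also, for each $\eta>0$ there is a constant $K_\eta$, depending only on $\eta$ and $z$, such that

$$d(a,C)\le(1+\eta)\,d(v,C)+K_\eta\, d(a,v) \tag{1}$$

for all points $a,v$ and finite nonempty sets $C$.

Let $A\subseteq X$ be the set of admissible centers, with $|A|\ge\kappa$. A *clustering* is a nonempty set $C\subseteq A$ with $|C|\le\kappa$.

#### 2.1.2 Imputation Candidates

An incomplete instance has tuples $t_1,\dots,t_n$ with finite nonempty candidate sets $S_i=\mathrm{can}(t_i)\subseteq X$. A complete tuple has a single candidate. A *filling* $r'=(t'_1,\dots,t'_n)$ chooses $t'_i\in S_i$ for each $i$. The truth $r^*$ is an unknown filling. Define

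$$\mathcal D(r',C)=\sum_i d(t'_i,C),\qquad \mathrm{OPT}(r')=\inf_C\mathcal D(r',C),\qquad \mathrm{OPT}_{\min}=\min_{r'}\mathrm{OPT}(r').$$

Our algorithms choose centers from a finite pool $F\subseteq A$, in either of two input models.

* **Listed candidates.** The sets $S_i$ are listed, $A$ is any set containing all of them, and $F=\bigcup_iS_i$. This covers the setting of [24], as well as arbitrary centers in $\mathbb R^m$.
* **Listed centers.** The set $A$ is listed and $F=A$. Given $i$ and $v\in F$, a candidate in $S_i$ nearest to $v$ can be found in polynomial time.

In the second model $S_i$ may be exponentially large. If $S_i$ is a product of cell candidates and $\Delta$ is an $L^p$ aggregate of attribute distances, the nearest candidate is found attribute by attribute. Any number of missing cells is then allowed. In both models we assume that values of $d$ are rational and computable in polynomial time.

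### 2.2 Regret and Problem Analysis

**Definition 1 (Minimax Regret).** *For $\alpha\ge1$, let $R_\alpha$ be the infimum of all $R\ge0$ for which some finitely supported distribution $\mu$ over clusterings satisfies*

$$\mathbb E_{H\sim\mu}\,\mathcal D(r',H)\le\alpha\,\mathrm{OPT}(r')+R\qquad\text{for every filling } r'. \tag{2}$$

*Let $R^{\rm det}_\alpha$ be the same infimum when $\mu$ must be a single clustering.*

Finite support loses nothing, because there are finitely many fillings. We have $R_\alpha\le R_1\le R_1^{\rm det}$, and the last quantity is the classical minimax regret. Bounds in terms of $R_\alpha$ are thus at least as strong as bounds in terms of the classical notion.

**Problem 1.** *Without knowing $R_\alpha$ or $\mu$, find (i) a filling $p$ and a clustering $C$ with $\mathcal D(p,C)=O(\mathrm{OPT}_{\min}+R_\alpha)$, and (ii) a random clustering $C$ with $\mathbb E\,\mathcal D(r^*,C)=O(\mathrm{OPT}(r^*)+R_\alpha)$ for every filling $r^*$.*

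Example 1 shows that the additive term cannot be dropped from (ii). It cannot be dropped from (i) either.

**Lemma 1.** *Deciding whether $\mathrm{OPT}_{\min}=0$ is NP-hard, even with two candidates per tuple.*

*Proof.* Let $X=A$ be the vertices of a graph, at pairwise distance 1, and let the candidate sets be its edges. Then $\mathrm{OPT}_{\min}=0$ exactly when there is a vertex cover of size at most $\kappa$. ∎

**Conventions.** In Sections 3 and 4, $\alpha\in[1,3/2)$ is fixed, and $O(\cdot)$ hides constants that depend only on $\alpha$ and $z$. We fix any pair $(\mu,R)$ satisfying (2). The algorithms do not use this pair, so bounds proved for $R$ pass to the infimum $R_\alpha$. By adding centers, we assume that every $H$ in the support of $\mu$ has exactly $\kappa$ points. Put

$$f(a)=\mathbb E_{H\sim\mu}\,d(a,H),\qquad f(r')=\sum_if(t_i'),\qquad B=\alpha\,\mathrm{OPT}_{\min}+R.$$

Let $o=(o_1,\dots,o_n)$ be a filling attaining $\mathrm{OPT}_{\min}$. By (2), $f(o)\le B$.

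## 3 STRUCTURE OF LP SOLUTIONS

A *fractional solution* is a vector $y\in\mathbb R_{\ge0}^F$ with $\sum_vy_v=\kappa$. Its set of assignments is

$$U(y)=\Big\{x\in\mathbb R^F_{\ge0}: x\le y,\ \sum_vx_v=1\Big\}.$$

For a point or finite set $S$, and for a filling $p$, define

$$d(S,y)=\min_{x\in U(y)}\sum_vx_v\,d(S,v),\qquad \mathcal D(p,y)=\sum_id(p_i,y).$$

Minimizing $\sum_id(S_i,y)$ is an LP relaxation of SCI. Its integrality gap is unbounded, since a tuple can collect its unit of mass from candidates that are far apart. We therefore do not round this $y$. Instead we read the assignment $x_i$ of each tuple as a fractional imputation, and bound the cost of $\mu$ on these imputed data.

**Proposition 2.** *There is a constant $\theta_0>0$, depending only on $\alpha$, with the following property. Let $y$ be a fractional solution, let $x_1,\dots,x_n\in U(y)$, and let $p$ be any filling. Put*

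$$G=\sum_{i,v}x_{iv}f(v),\qquad W=\sum_{i,v}x_{iv}\,d(S_i,v),\qquad T=f(p)+\mathcal D(p,y).$$

*Then, uniformly over $0<\theta\le\theta_0$,*

$$G=O\big(W+B/\theta+\theta T\big).$$

The important feature is that the coefficient of $T$ can be made arbitrarily small.

The proof constructs a competitor to $\mu$. It draws $H\sim\mu$ and moves about a $\theta$ fraction of the centers to points sampled from $y$. Tuples with a candidate near a new center move there, and the competitor gains about $\theta G$. A tuple that loses its center usually has a candidate near another center. The reference filling $p$ is needed only when two centers are affected at once, which has probability $O(\theta^2)$.

*Proof.* Choose $\eta\in(0,1]$ with $\beta:=\alpha(1+\eta)^2<3/2$, and let $\theta_0=(3-2\beta)/16$. Write $\delta_i(v)=d(S_i,v)$ and $s^+=\max(s,0)$.

**Step 1: The regret as a sum over tuples.** For a clustering $C$, let

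$$\Psi_i(C)=(1+\eta)\max_{a\in S_i}\big(f(a)-\alpha\,d(a,C)\big).$$

Apply (2) to the filling $r'$ formed by the maximizers, and use $\mathrm{OPT}(r')\le\mathcal D(r',C)$. This gives

$$\sum_i\Psi_i(C)\le2R. \tag{3}$$

For $v\in X$, let $a\in S_i$ be a candidate nearest to $v$. By (1),

$$f(v)\le(1+\eta)f(a)+K_\eta\delta_i(v),\qquad d(a,C)\le(1+\eta)d(v,C)+K_\eta\delta_i(v).$$

Hence, with $K_0=(1+\beta)K_\eta$,

$$\Psi_i(C)\ge f(v)-\beta\,d(v,C)-K_0\,\delta_i(v)\qquad\text{for all }v\in X. \tag{4}$$

**Step 2: The fluctuations of $\mu$.** Given $H$, put

$$\varepsilon_i=d(o_i,H),\qquad e(v)=\big(\beta\,d(v,H)-f(v)\big)^+.$$

Call a center of $H$ nearest to $o_i$ the *home* of tuple $i$. The home $h$ satisfies $\delta_i(h)\le\varepsilon_i$. Also $\mathbb E\sum_i\varepsilon_i=f(o)\le B$.

Applying (4) with $C=H$, once at the home and once at $v$, gives

$$\big(f(v)-\beta d(v,H)\big)^+\le\Psi_i(H)+K_0\big(\varepsilon_i+\delta_i(v)\big).$$

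Now $e(v)=\beta d(v,H)-f(v)+(f(v)-\beta d(v,H))^+$. Multiply by $x_{iv}$, sum over $i$ and $v$, take the expectation, and use (3). We get

$$\mathbb E_H\sum_{i,v}x_{iv}\,e(v)\le(\beta-1)G+O(B+W). \tag{5}$$

**Step 3: The competitor.** Fix $H$ until Step 7. Represent $y$ by a disjoint union $\Omega$ of intervals, one of length $y_v$ for each $v\in F$. For distances, a point $\omega\in\Omega$ is identified with its $v$. Write $|\cdot|$ for length. Each $x_i$ is represented by a set $Z_i\subseteq\Omega$ with $|Z_i|=1$.

Partition $\Omega$ into cells $\Omega_h$, $h\in H$, according to the nearest center. If $|\Omega_h|\le1$, let $I_h=\Omega_h$. Otherwise let $I_h$ be the unit length of $\Omega_h$ nearest to $h$. Define the deficits and the surplus by

$$q_h=1-|I_h|,\qquad Q=\Omega\setminus\bigcup_hI_h.$$

Since $|\Omega|=\kappa=|H|$, we have $\sum_hq_h=|Q|$.

Let $\nu_h$ be the measure with density 1 on $I_h$, density $2q_h/|Q|$ on $Q$, and density 0 elsewhere. The part on $Q$ is omitted if $|Q|=0$. The total mass of $\nu_h$ is $1+q_h\le2$, and $\sum_h\nu_h$ has density $1+\mathbf 1_Q$.

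For any $Z\subseteq\Omega$ with $|Z|=1$, we have $|Z\setminus I_h|=|I_h\setminus Z|+q_h$. Therefore

$$\nu_h\big(\Omega\setminus(Z\cap I_h)\big)=|Z\setminus I_h|+q_h\le2\,|Z\setminus I_h|. \tag{6}$$

Let $N(h)$ be a nearest other center of $H$. If $\kappa=1$, treat $N(h)$ as infinitely far and never active. Now run the following experiment.

* Each center is *active* with probability $2\theta$, independently.
* Each active center $h$ independently *proposes* a target according to the sub-probability measure $\nu_h/2$. With the remaining probability it proposes nothing. Unconditionally, its proposal has law $\theta\nu_h$.
* A proposing center $h$ is replaced by its target if $N(h)$ is inactive. All other centers stay.

The resulting set $C'$ is a clustering, so (3) applies to it.

**Step 4: The cost of falling back on $p$.** Let $\ell_h(\omega)=\min\{d(h,\omega),d(h,N(h))\}$. If $h$ proposes $\omega$, then $C'$ contains $h$ or contains both $\omega$ and $N(h)$. In either case $d(h,C')\le\ell_h(\omega)$. We claim that

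$$\int\ell_h\,\mathrm d\nu_h\le2^{z+1}d(h,y). \tag{7}$$

Let $Z$ be a set of length 1 with $\int_Zd(h,\omega)\,\mathrm d\omega=d(h,y)$, and take $\omega'\in Z\setminus I_h$.

* If $\omega'\in\Omega_h$, then $q_h=0$. So $\nu_h$ is supported on $I_h$, where $d(h,\omega)\le d(h,\omega')$.
* If $\omega'\in\Omega_g$ with $g\ne h$, then $\Delta(h,N(h))\le\Delta(h,g)\le2\Delta(h,\omega')$.

In both cases $\ell_h(\omega)\le2^zd(h,\omega')$ for $\nu_h$-almost every $\omega$. Average over $\omega'$ and use (6). The integral in (7) outside $Z\cap I_h$ is then at most $2^{z+1}\int_{Z\setminus I_h}d(h,\omega')\,\mathrm d\omega'$. On $Z\cap I_h$ use $\ell_h(\omega)\le d(h,\omega)$. This proves (7).

Put $\tau_i=d(p_i,H)+d(p_i,y)$, so that $\mathbb E_H\sum_i\tau_i=T$. A center $h_0\in H$ nearest to $p_i$ has $d(h_0,y)\le2^{z-1}\tau_i$. Applying (7) to $h_0$ gives, for every possible set of active centers,

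$$\mathbb E\big[d(p_i,C')\mid\text{the set of active centers}\big]=O(\tau_i). \tag{8}$$

**Step 5: The gain.** Fix a tuple $i$. For $g\in H$, consider the event that $g$ proposes a target in $Z_i$, that $N(g)$ is inactive, and that no other center proposes a target in $Z_i$. These events are disjoint for different $g$. The last two conditions are independent of the proposal of $g$. They fail with probability at most $2\theta+\theta\sum_h\nu_h(Z_i)\le4\theta$.

On this event the target $\omega$ belongs to $C'$, so (4) gives $\Psi_i(C')\ge f(\omega)-K_0\delta_i(\omega)$. Hence

$$
\begin{aligned}
\mathbb E\,\Psi_i(C')^+&\ge\theta(1-4\theta)\int_{Z_i}(1+\mathbf 1_Q)(f-K_0\delta_i)^+\\
&\ge\theta\int_{Z_i}\big[(1+\mathbf 1_Q-8\theta)f-2K_0\delta_i\big].
\end{aligned} \tag{9}
$$

**Step 6: The loss.** Let $\Lambda=(-\Psi_i(C'))^+$, and let $h$ be the home of tuple $i$. There are three cases.

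*(i) The home proposes nothing.* Then $h\in C'$, and (4) at $h$ gives $\Lambda\le K_0\varepsilon_i$.

*(ii) The home proposes $\omega\in Z_i\cap I_h$.* This has density $\theta$ in $\omega$. Since $C'$ contains $h$ or $\omega$, we get $\Lambda\le K_0(\varepsilon_i+\delta_i(\omega))$.

*(iii) The home proposes some other $\omega$.* By (6), this has probability $\theta(|Z_i\setminus I_h|+q_h)$, which is zero if $|Z_i\setminus I_h|=0$. Otherwise, draw an auxiliary point $\omega'$ uniformly from $Z_i\setminus I_h$, independently of everything else. Jointly with case (iii), $\omega'$ has density at most $2\theta$, and exactly $\theta$ if $q_h=0$. We distinguish three subcases.

* Suppose $\omega'\in\Omega_h$. Then $\omega'\in Q$ and $q_h=0$, so the density is $\theta$ and $\omega\in I_h$. Thus $d(h,C')\le d(h,\omega)\le d(h,\omega')=d(\omega',H)$. By (4) at $h$,
$$\Lambda\le\beta d(\omega',H)+K_0\varepsilon_i\le f(\omega')+e(\omega')+K_0\varepsilon_i.$$
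* Suppose $\omega'\in\Omega_g$, where $g\neq h$ is inactive. Then $d(\omega',C')\le d(\omega',H)$, and (4) at $\omega'$ gives $\Lambda\le e(\omega')+K_0\delta_i(\omega')$.
* Suppose $\omega'\in\Omega_g$, where $g\ne h$ is active. By (4) at $p_i$, we have $\Lambda\le\beta d(p_i,C')$. For each fixed $\omega'$, the centers $g$ and $h$ are both active with probability $4\theta^2$. By (8), this subcase contributes $O(\theta^2\tau_i)$ to $\mathbb E\Lambda$.

Adding the cases gives

$$\mathbb E\,\Lambda\le K_0\varepsilon_i+\theta\int_{Z_i}\big[\mathbf 1_Qf+2e+2K_0\delta_i\big]+O(\theta^2\tau_i). \tag{10}$$

**Step 7: Summation.** Subtract (10) from (9). The terms $\mathbf 1_Qf$ cancel, which is why the surplus was given twice the density. We obtain

$$\mathbb E\,\Psi_i(C')\ge\theta\sum_vx_{iv}\big[(1-8\theta)f(v)-2e(v)-4K_0\delta_i(v)\big]-K_0\varepsilon_i-O(\theta^2\tau_i).$$

Sum over $i$, take the expectation over $H$, and apply (3) and (5):

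$$2R\ge\theta\big[(3-2\beta-8\theta)G-O(B+W)\big]-K_0B-O(\theta^2T).$$

Finally, $3-2\beta-8\theta\ge(3-2\beta)/2>0$ and $R\le B$. Dividing by $\theta$ proves the proposition. ∎

## 4 APPROXIMATION METHODS

We first collect two facts about fractional solutions. We then apply Proposition 2 twice, once to find a filling and once to find centers that serve all fillings.

### 4.1 Tools via LP Relaxation

The first lemma represents $\mu$ by a fractional solution on the pool $F$.

**Lemma 3.** *There is a fractional solution $y^*$ such that every $a\in F\cup\bigcup_iS_i$ has an assignment $x^a\in U(y^*)$ with $\sum_vx^a_v\,d(a,v)\le2^zf(a)$. In particular, $d(a,y^*)\le2^zf(a)$.*

*Proof.* Let $\pi(h)$ be a point of $F$ nearest to $h$. Then $\Delta(a,\pi(h))\le2\Delta(a,h)$. Indeed, with listed centers $\pi(h)=h$, and with listed candidates $a\in F$. Let $y^*_v$ be the expected number of $h\in H$ with $\pi(h)=v$. Let $x^a$ be the law of $\pi(h)$, where $h\in H$ is a center nearest to $a$. ∎

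The second lemma is standard. It uses the filtering of Lin and Vitter [21] and the nearest-neighbor forest of Charikar et al. [6]. A sharper version for $z=1$ is due to Charikar and Li [7]. We include a proof that covers every $z$.

**Lemma 4.** *Given a fractional solution $y$, one can compute in polynomial time a distribution $\mathrm{Round}(y)$ on at most $|F|+1$ clusterings $C\subseteq F$ such that $\mathbb E\,d(v,C)=O(d(v,y))$ for every $v\in F$.*

*Proof.* Let $\rho_v=(2d(v,y))^{1/z}$. By Markov's inequality, the closed ball of radius $\rho_v$ around $v$ has $y$-mass at least $1/2$. Scan $F$ in nondecreasing order of $\rho_v$, and keep $v$ unless a kept point lies within distance $2\rho_v$. Let $P$ be the kept set. Every $v$ has some $u\in P$ with $\Delta(u,v)\le2\rho_v$ and $\rho_u\le\rho_v$. So it suffices to prove the bound on $P$. If $|P|\le\kappa$, return $P$.

Otherwise join each $u\in P$ to its nearest other point of $P$, at distance $L_u>2\rho_u$. If ties are broken by a fixed order on pairs, these edges form a forest. The open balls of radius $L_u/2$ around the points $u\in P$ are disjoint. Let $m_u$ be the $y$-mass of the ball around $u$, and put $s_u=(1-m_u)^+$. Then

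$$s_u\le\tfrac12,\qquad\sum_{u\in P}s_u\ge|P|-\kappa,\qquad s_u(L_u/2)^z\le d(u,y).$$

Two-color the forest. One color class $P'$ has $\sum_{u\in P'}2s_u\ge|P|-\kappa$. Place half-open intervals of lengths $2s_u$, $u\in P'$, end to end starting at 0. Draw $\xi$ uniformly from $[0,1)$, and delete $u$ from $P$ if its interval meets $\xi+\mathbb Z$.

At least $|P|-\kappa$ points are deleted, and there are at most $|F|+1$ outcomes. A point $u\in P'$ is deleted with probability $2s_u$, and its nearest neighbor is never deleted. Hence $\mathbb E\,d(u,C)\le2s_uL_u^z\le2^{z+1}d(u,y)$. ∎

### 4.2 SCI with LP Solutions

Algorithm 1 adds a small multiple of the cost of the current filling to the SCI relaxation. It clusters the resulting fractional imputation and then imputes again. The constant $\theta$ depends only on $\alpha$ and $z$, and is fixed in the proof.

> **Algorithm 1**
>
> **Input:** candidate sets $S_i$, pool $F$, and $\kappa$
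> **Output:** a filling $p$ and a clustering $C$
>
> 1. Let $C$ consist of one point of $F$. For each $i$, let $p_i\in S_i$ be nearest to $C$.
> 2. Find a fractional solution $y$ minimizing $\sum_id(S_i,y)+\theta\,\mathcal D(p,y)$. Let $x_i\in U(y)$ attain $d(S_i,y)$.
> 3. Find a fractional solution $y'$ minimizing $\sum_{i,v}x_{iv}\,d(v,y')$.
> 4. Choose $C'$ in the support of $\mathrm{Round}(y')$ minimizing $\sum_{i,v}x_{iv}\,d(v,C')$.
> 5. For each $i$, let $p'_i\in S_i$ be nearest to $C'$.
> 6. If $\mathcal D(p',C')<\frac12\mathcal D(p,C)$, set $(p,C)\leftarrow(p',C')$ and go to Line 2. Otherwise return $(p,C)$.

**Theorem 5.** *Fix $z$ and $1\le\alpha<3/2$. In either input model, Algorithm 1 runs in deterministic polynomial time and returns a filling $p$ and a set $C$ of at most $\kappa$ centers with*

$$\mathcal D(p,C)=O(\mathrm{OPT}_{\min}+R_\alpha).$$

*Proof.* Consider one iteration and let $M=\mathcal D(p,C)$. By (2), $f(p)\le\alpha M+R$. Define $G$, $W$ and $T$ from Line 2 as in Proposition 2. Comparing $y$ with the solution $y^*$ of Lemma 3 gives

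$$W+\theta\,\mathcal D(p,y)\le2^z\big(f(o)+\theta f(p)\big)=O(B+\theta M).$$

Thus $W+\theta T=O(B+\theta M)$. For $\theta\le\theta_0$, Proposition 2 yields $G=O(B/\theta+\theta M)$.

By Lemma 3, the value of the LP in Line 3 is at most $2^zG$. By Lemma 4, $\sum_{i,v}x_{iv}d(v,C')=O(G)$. Consequently

$$\mathcal D(p',C')=\sum_id(S_i,C')\le2^{z-1}\sum_{i,v}x_{iv}\big(d(S_i,v)+d(v,C')\big)\le K_1(B/\theta+\theta M),$$

where $K_1$ does not depend on $\theta$. Fix a positive rational $\theta\le\min\{\theta_0,1/(4K_1)\}$. When the algorithm stops, $M/2\le K_1B/\theta+M/4$. Hence $M\le4K_1B/\theta=O(B)$.

Lines 2 and 3 are LPs of polynomial size. The cost is always a sum of $n$ values $d(S_i,v)$, and it halves in every iteration except the last. So the number of iterations is polynomial in the input length. ∎

**Remark.** In [24] the centers must be imputed tuples. With listed candidates, $\mathrm{OPT}_{\min}$ is at most the optimum of that problem. Replacing each center of $C$ by the nearest tuple of $p$ at most doubles every distance $\Delta(p_i,C)$. So Theorem 5 also holds for SCI as originally defined.

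We next bound the imputation error. A procedure that only outputs centers need not know where any particular tuple is, so a different benchmark is appropriate. Let $R_\alpha^{\rm lab}$ be defined as in Definition 1, except that the procedure also outputs a label $h_i\in H$ for every tuple and pays $\sum_id(t'_i,h_i)$. Clearly $R_\alpha\le R^{\rm lab}_\alpha$.

**Corollary 6.** *Under the assumptions of Theorem 5, let $c_i\in C$ be a center nearest to $p_i$. For every truth $r^*$, both the imputation error $\sum_id(t_i^*,p_i)$ and the true assignment cost $\sum_id(t_i^*,c_i)$ are $O(\mathrm{OPT}(r^*)+R_\alpha^{\rm lab})$.*

*Proof.* Take a labeling procedure with additive loss $R$, and apply its guarantee to both $r^*$ and $p$:

$$\sum_id(t^*_i,p_i)\le2^{z-1}\,\mathbb E\sum_i\big(d(t_i^*,h_i)+d(p_i,h_i)\big)\le2^{z-1}\big(\alpha\mathrm{OPT}(r^*)+\alpha\mathcal D(p,C)+2R\big).$$

Theorem 5 gives $\mathcal D(p,C)=O(\mathrm{OPT}(r^*)+R)$, which proves the first bound. The second follows from $d(t_i^*,c_i)\le2^{z-1}(d(t_i^*,p_i)+d(p_i,c_i))$. ∎

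### 4.3 Centers for Every Filling

The centers of Theorem 5 are fitted to $p$, and may serve other fillings poorly. The filling $p$ nevertheless lets us replace the exponentially many constraints (2) by one LP.

Apply Proposition 2 with $\theta=\theta_0$. It gives an integer constant $K$ such that $2^zG\le K(W+B+T)$ for all choices of the fractional solution, the assignments, and the reference filling. With $p$ the output of Algorithm 1, define

$$\Gamma(y)=\max_{y',\ x_1,\dots,x_n\in U(y')}\Big\{\sum_{i,v}x_{iv}\big(d(v,y)-K\,d(S_i,v)\big)-K\,\mathcal D(p,y')\Big\},$$

where $y'$ ranges over fractional solutions. The maximizing player looks for a fractional imputation that $y$ serves badly, and is charged if its own solution serves $p$ badly. Our algorithm finds a minimizer $\hat y$ of $\Gamma$ and returns $\mathrm{Round}(\hat y)$.

**Theorem 7.** *Fix $z$ and $1\le\alpha<3/2$. In either input model, one can compute in deterministic polynomial time a distribution on at most $|F|+1$ sets $C$, each with at most $\kappa$ centers, such that*

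$$\mathbb E\,\mathcal D(r^*,C)=O\big(\mathrm{OPT}(r^*)+R_\alpha\big)\qquad\text{for every filling }r^*.$$

*Proof.* We first show that $\hat y$ can be computed. For each $v\in F$, introduce an assignment $w_v\in U(y)$ and replace $d(v,y)$ by $g_v=\sum_uw_{vu}d(v,u)$. The objective is nondecreasing in $g_v$, so the minimum is unchanged. Likewise, write $-\mathcal D(p,y')$ as a maximum over assignments in $U(y')$.

The inner maximization is now an LP over a nonempty polytope that does not depend on $y$ or $w$. Its objective coefficients are affine in $g$. Replacing it by its dual gives a single minimization LP of polynomial size.

By Lemma 3 and the choice of $K$, every choice of $y'$ and $x_i\in U(y')$ satisfies

$$\sum_{i,v}x_{iv}d(v,y^*)\le2^z\sum_{i,v}x_{iv}f(v)\le K\Big(\sum_{i,v}x_{iv}d(S_i,v)+B+f(p)+\mathcal D(p,y')\Big).$$

Hence $\Gamma(\hat y)\le\Gamma(y^*)\le K(B+f(p))$. By (2) and Theorem 5, $f(p)=O(B)$.

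Now fix $r^*$. In the maximum defining $\Gamma(\hat y)$, take $y'=y^*$ and $x_i=x^{t_i^*}$ from Lemma 3. These satisfy

$$\sum_{i,v}x_{iv}d(S_i,v)\le\sum_{i,v}x_{iv}d(t_i^*,v)\le2^zf(r^*),\qquad\mathcal D(p,y^*)\le2^zf(p).$$

Therefore $\sum_{i,v}x_{iv}d(v,\hat y)=O(B+f(r^*))$. For $C\sim\mathrm{Round}(\hat y)$, Lemma 4 gives

$$\mathbb E\,\mathcal D(r^*,C)\le2^{z-1}\sum_{i,v}x_{iv}\big(d(t_i^*,v)+\mathbb E\,d(v,C)\big)=O\big(B+f(r^*)\big).$$

Both $B$ and $f(r^*)$ are at most $\alpha\mathrm{OPT}(r^*)+R$. ∎

When candidate sets are small, a single clustering suffices against the deterministic benchmark. We use the following result on clustering with discounts [16, Lemma 13]. Given a listed set of admissible centers and clients $a$ with discounts $\gamma_a\ge0$, one can find in polynomial time a clustering $C$ with

$$\sum_a\big(d(a,C)-9^z\gamma_a\big)^+\le\tfrac23\,9^z\min_H\sum_a\big(d(a,H)-\gamma_a\big)^+. \tag{11}$$

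**Corollary 8.** *Fix $z$ and $1\le\alpha<3/2$. Suppose that $A$ and all $S_i$ are listed, and that $|S_i|\le c$ for all $i$. In polynomial time one can find a single clustering $C$ such that $\mathcal D(r^*,C)=O\big(c\,(\mathrm{OPT}(r^*)+R_\alpha^{\rm det})\big)$ for every filling $r^*$.*

*Proof.* Let $g(a)$ be the expected cost of the point $a$ under the distribution of Theorem 7, and let $H$ attain $R_\alpha^{\rm det}$. Form a filling $r'$ as follows. Let $t_i'$ maximize $d(a,H)-\alpha g(a)$ over $S_i$ if this maximum is positive, and let $t_i'=o_i$ otherwise. Since $\mathrm{OPT}(r')\le\sum_ig(t'_i)$, inequality (2) for $H$ gives

$$\sum_i\max_{a\in S_i}\big(d(a,H)-\alpha g(a)\big)^+\le R^{\rm det}_\alpha+\alpha\sum_ig(o_i)=O(\mathrm{OPT}_{\min}+R_\alpha^{\rm det}).$$

Apply (11) with one client for each pair $(i,a)$, $a\in S_i$, and discount $2g(a)$. Its right side is $O(c)$ times the last display. Thus

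$$\mathcal D(r^*,C)\le2\cdot9^z\sum_ig(t^*_i)+O\big(c\,(\mathrm{OPT}_{\min}+R_\alpha^{\rm det})\big),$$

and Theorem 7 bounds the first term. ∎

**Remark.** Universal $k$-median with fixed clients [16] is the case $z=1$, $c=2$. Add a sufficiently distant admissible point $\infty$ with a complete tuple on it, and set $\kappa=k+1$. Give each optional client $a$ the candidates $\{a,\infty\}$, and make each fixed client a complete tuple.

## 5 LIMITS OF THE GUARANTEES

We examine two features of the theorems: the upper bound on $\alpha$, and the randomness in Theorem 7. All distances in this section are 0 or 1, so the results hold for every $z$. Both the centers and the candidates are listed.

### 5.1 The Factor $\alpha$ Must Be Bounded

We use the hardness of stable satisfiability, formulated in [15, Hypothesis 1] and proved by Paradise [23]. There are constants $b,\delta>0$ such that every NP language has a randomized polynomial-time reduction to CNF formulas in which each variable occurs in at most $b$ clauses, with the following properties.

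* A no-instance gives an unsatisfiable formula.
* A yes-instance gives, with inverse-polynomial probability, a *stable* formula. Such a formula has a unique satisfying assignment $\sigma$, and any assignment differing from $\sigma$ in $j$ variables violates at least $\delta j$ clauses.

**Proposition 9.** *There is a constant $\alpha_0$ such that, unless NP = RP, no polynomial-time algorithm finds a filling and a clustering whose cost is within any finite factor of $\mathrm{OPT}_{\min}+R_{\alpha_0}$.*

*Proof.* Given a formula with $N$ variables, let $X=A$ be its $2N$ literals and let $\kappa=N$. For each variable create a tuple whose candidates are its two literals. For each clause create a tuple whose candidates are its literals. A solution of cost zero yields a satisfying assignment.

Suppose that the formula is stable, and let $H$ be the set of literals true under $\sigma$. Then $\mathrm{OPT}_{\min}=0$. Take any $C$ with $|C|=N$, and let $u$ be the number of tuples that have no candidate in $C$. Then $\mathcal D(r',C)\ge u$ in every filling.

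The number of variables with both literals in $C$ equals the number with neither, so both numbers are at most $u$. Form an assignment that follows $C$ on all other variables. A clause it violates either misses $C$ or contains one of these at most $2u$ exceptional variables. So it violates at most $(1+2b)u$ clauses. By stability,

$$|C\setminus H|\le u+(1+2b)u/\delta.$$

Each literal is a candidate of at most $b+1$ tuples. Hence, in every filling,

$$\mathcal D(r',H)\le\mathcal D(r',C)+(b+1)|C\setminus H|\le\alpha_0\,\mathcal D(r',C),$$

where $\alpha_0=1+(b+1)(1+(1+2b)/\delta)$. Thus $R_{\alpha_0}=0$, and the algorithm must return a solution of cost zero. Repeating the reduction and checking the resulting assignments puts NP in RP. ∎

### 5.2 A Single Clustering Is Harder

In Minimum $s$-Union, one is given sets $U_1,\dots,U_N\subseteq\{1,\dots,n\}$ and must choose $s$ of them with the smallest union. The problem has an $O(N^{1/4+\epsilon})$-approximation. This exponent is tight under a hypergraph version of the Dense versus Random conjecture [9].

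**Proposition 10.** *Fix $\alpha\ge1$. Suppose that a polynomial-time algorithm always finds one clustering $C$ with $\mathcal D(r',C)\le\lambda\,(\mathrm{OPT}(r')+R_\alpha^{\rm det})$ for all fillings $r'$. Then Minimum $s$-Union has a polynomial-time $\lambda$-approximation.*

*Proof.* By adding copies of the whole ground set, assume that $N\ge2s$. Let

$$X=A=\{0,\dots,N\},\qquad\kappa=N+1-s,\qquad S_i=\{0\}\cup\{j:i\in U_j\}.$$

Let $u^*$ be the optimal union size. The clustering that omits an optimal choice of $s$ indices costs at most $u^*$ in every filling. So $R_\alpha^{\rm det}\le u^*$.

If $0\notin C$, the all-zero filling gives $n\le\lambda u^*$, and any $s$ sets form a $\lambda$-approximation. Otherwise $C$ omits a set $J$ of $s$ positive indices. Fill each $i\in\bigcup_{j\in J}U_j$ with a candidate in $J$, and fill all other tuples with 0. This filling uses at most $s+1\le\kappa$ values, so its optimum is 0. Its cost under $C$ is $|\bigcup_{j\in J}U_j|$, which is therefore at most $\lambda u^*$. ∎

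Under the conjecture above, the factor $c$ in Corollary 8 cannot be replaced by a constant.

## 6 RELATED WORK

We review work on clustering under uncertainty and on imputation.

### 6.1 Clustering

Ganesh, Maggs and Panigrahi [16] obtained guarantees of the form $O(\mathrm{OPT})+O(\text{minimum regret})$ for clustering an unknown subset of known clients. Deng [12] extended them to matroid median. The idea of minimizing regret through an LP, and the rounding with discounts in Corollary 8, come from [16]. Our results allow arbitrary finite sets of possible locations, and Theorems 5 and 7 use the smaller benchmark $R_\alpha$. The new ingredient is Proposition 2. Its perturbation resembles the test swaps in the analysis of local search [2]. Here the swaps are applied to the unknown low-regret solution, and the filling changes along with them.

Randomized minimax regret was studied by Mastin, Jaillet and Chin [22] for linear costs under interval or scenario uncertainty. Other models of uncertain locations minimize the worst-case cost [4] or assume a known distribution for each point [10].

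Our results are in the spirit of work on stable instances [1, 3, 15], and of the thesis of Daniely, Linial and Saks [11] that clustering is hard only when the answer is not meaningful. Those algorithms need a promise on the instance. Theorems 5 and 7 apply to all instances in the two input models, with an error that grows with the regret.

Minimizing the distance to the nearest candidate is also known as sets clustering [19], which has coresets when the number of centers and the set size are fixed. For unrestricted missing coordinates there are approximation schemes [13] and coresets [5], parameterized by $\kappa$ and the number of missing entries per tuple. These results concern the most favorable filling, and the running times of the schemes are not polynomial in the parameters.

### 6.2 Imputing

The SCI formulation and its candidate model are those of Sun et al. [24]. Choosing the filling that best fits the model is the optimistic principle studied by Hüllermeier [18]. Corollary 6 gives that principle a worst-case justification for clustering. Karlaš et al. [20] call a prediction certain if it is the same in every filling. The condition $R_\alpha^{\rm det}=0$ is an approximate analogue for clusterings.

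A separate line of work assumes random missingness. The $k$-POD method [8] can be inconsistent even then [25], and positive results need separation or mixture assumptions [14, 17]. We make no assumption on how values went missing, beyond the truth being among the candidates.

## 7 CONCLUSIONS

We have shown that, up to constant factors, the obstacle to approximating SCI is no larger than the ambiguity of the data. For fixed $\alpha<3/2$, and with either the candidates or the centers listed, we (1) approximate SCI with at most $\kappa$ centers up to the minimax regret, (2) bound the error of the resulting imputation by the regret for labeling, and (3) find random centers that serve every possible truth.

The constants are large and have not been optimized, and we report no experiments. The regret is a worst case over fillings, so the bounds are most informative when few tuples share the same wrong candidates. Two questions remain open. One is the exact threshold for $\alpha$, between $3/2$ and $\alpha_0$. The other is the case in which both the candidates and the admissible centers are given implicitly.
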